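# Fixed-Response Conditional Density Estimation and the Separation of Points from Lines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a conditional density is a $\beta$-smooth function of $t$ simple features of the covariates and the response. When the squared error is integrated over the response, the rate of estimation is $n^{-2\beta/(2\beta+t)}$. We show that at one fixed response the rate is governed by incidence geometry, and that the effective dimension is in general fractional. For two features that are $\gamma$-smooth in the response, with $\max(\beta,1)\le\gamma\le2$, the effective dimension is exactly $5/2+1/(2\gamma)$. For any number of features that are affine in the response, and $\beta\le1$, it is exactly one plus the exponent of the minimal distance problem for points and lines in $\mathbb R^t$. For hierarchical compositions of $t$-variate functions of any smoothness $\beta\ge1$, it lies between $t+1-(1-1/\beta)/t$ and $t+1$. Thus no estimator retains the usual compositional rate at a prescribed response. For $t\ge2$, the lower bound persists for uniformly distributed covariates of large dimension.

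*Key words and phrases:* Conditional density estimation, Hierarchical composition model, Incidence geometry, Minimax rate.

## 1. Introduction

Let $f_*(y\mid x)$ be the conditional density of a scalar response $Y$ given covariates $X$. In many applications the object of interest is one section $x\mapsto f_*(y_0\mid x)$. It is the likelihood of the observed data in simulation-based inference (Cranmer et al., 2020), and the propensity score of a given dose in causal inference (Colangelo and Lee, 2020).

He et al. (in press) estimate this section by regressing a kernel transform of $Y$ on $X$ with a deep network. They state that fixing the response removes it from the effective dimension. They also propose a network that takes $(x,y)$ jointly as input, and leave its theory open. For Hölder classes, a standard argument shows that the response in fact costs one dimension (Remark 1).

The harder question concerns the structured models that motivate deep networks,
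$$f_*(y\mid x)=g(v(x,y)),\qquad v(x,y)\in\mathbb R^t, \tag{1.1}$$
where both the $\beta$-smooth link $g$ and the feature map $v$ are unknown. Here the response enters the features like any other input. If the features are no more complex than the link, the integrated risk has effective dimension $t$. At a fixed response, kernel regression guarantees only $t+1$. It is natural to expect one of these two numbers to be the truth.

In general neither is. Writing the minimax risk at a fixed response as $n^{-2\beta/(2\beta+D)}$, we find the following values of $D$. The precise conditions are in Theorem 3.

| Dependence of $v$ on $y$ | $t=1$ | $t=2$ | general $t$ |
|---|---|---|---|
| Lipschitz, $\beta\le1$ | $2$ | $3$ | $t+1$ |
| $\gamma$-smooth, $\beta\vee1\le\gamma\le2$ | $1+\frac1\gamma$ | $\frac52+\frac1{2\gamma}$ | in $[t+1-\frac{1-1/\gamma}{t},\,t+1]$ |
| affine, $\beta\le2$ | $1$ | $\frac52$ | $1+\pi_t$ if $\beta\le1$ |

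The number $\pi_t$ is the exponent of the minimal distance problem, which Cohen et al. (2025) introduced to study Heilbronn's triangle problem. The paper makes four contributions.

1. We determine the minimax exponent in model (1.1) for one and two features, with unknown features and an arbitrary unknown covariate distribution.
2. For affine features, we prove that finding the minimax exponent is equivalent to finding $\pi_t$, in every dimension.
3. For hierarchical composition models of every smoothness $\beta\ge1$, we prove that a fixed response costs more than $1-1/t$ of an extra dimension. This applies to all estimators, including networks trained jointly over the response.
4. We show that the phenomenon does not require a singular covariate distribution.

Section 2 sets up the model and Section 3 describes the estimator. Section 4 states the rates and Section 5 treats uniform covariates. Sections 6 and 7 discuss earlier work and the remaining cases. All proofs are in the Supplementary Material at the end.

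## 2. Preliminaries

### 2.1 Notations and Definitions

We observe independent copies of $(X,Y)\in[-1,1]^d\times I$, where $I=[-1/2,1/2]$. The fixed response is $y_0=0$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B(z,r)$ for a closed ball, $e_t$ for the last coordinate vector of $\mathbb R^t$, and $\|\cdot\|_2$ for the $L_2(P_X)$ norm. Constants in $\lesssim$ and $\asymp$ may depend on the model parameters and on $\varepsilon$, but not on $n$ or $P_X$.

The Hölder ball $\mathcal H^\beta(U,B)$ consists of the functions on $U$ whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $B$, those of top order being Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $B$. On a bounded subset of $\mathbb R^t$, its sup-norm metric entropy at accuracy $\eta$ is $O(\eta^{-t/\beta})$.

**Assumption 1.** $\mathcal V$ is a uniformly bounded class of measurable maps $v:[-1,1]^d\times I\to\mathbb R^t$, of one of two types.

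- *Smooth case.* For some $\gamma\ge\beta\vee1$, the coordinates of all the curves $v(x,\cdot)$ lie in a fixed ball of $\mathcal H^\gamma(I)$. Put $\theta=1/\gamma$.
- *Affine case.* Every $v(x,\cdot)$ is affine. Put $\theta=0$.

For some $\rho\ge0$, the sup-norm covering numbers satisfy $\log\mathcal N(\eta,\mathcal V)\lesssim\eta^{-\rho}\log(e/\eta)$ for $0<\eta\le1$. Put $\rho_*=\rho(\beta\vee1)$.

**Definition 1.** Fix $B\ge2$. The model consists of all laws of $(X,Y)$ for which (1.1) holds for $P_X$-almost every $x$, with $g\in\mathcal H^\beta(\mathbb R^t,B)$ and $v\in\mathcal V$. Its minimax risk and effective dimension are
$$\mathcal R_n=\inf_{\hat f}\sup\ \mathbb E\|\hat f-f_*(0\mid\cdot)\|_2^2,\qquad D(\mathcal V)=\inf\{D>0:\mathcal R_n=O(n^{-2\beta/(2\beta+D)})\}.$$

Under Assumption 1, the functions $f_*(\cdot\mid x)$ lie in a fixed ball of $\mathcal H^\beta(I)$. We use two examples of feature classes.

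*A two-parameter class.* Fix an even $C^\infty$ function $W$ that vanishes on $[0,1/2]$, increases strictly on $[1/2,1]$, and equals $1$ on $[1,\infty)$. Let $d\ge2t$, and let $p,q\in\mathbb R^t$ be the first two blocks of $x$. The class $\mathcal V_0$ consists of the maps
$$v(x,y)=p+yq+\lambda W(y/\ell)e_t$$
with $\lambda\ge0$, $0<\ell\le1$ and $\lambda W(\cdot/\ell)\in\mathcal H^\gamma(\mathbb R,1)$. In the affine case we set $\lambda=0$. This class has $\rho=0$.

*Hierarchical features.* A map belongs to $\mathcal V_{s,k}$ if each coordinate is computed from $x_1,\dots,x_d,y$ in at most $k$ operations. An operation adds two available quantities, multiplies two, or applies a function in $\mathcal H^\gamma(\mathbb R^s,1)$ to $s$ of them. The operations are Lipschitz on bounded sets and there are finitely many ways to connect them, so Assumption 1 holds with $\rho=s/\gamma$. Also $\mathcal V_0\subset\mathcal V_{s,k}$ when $k\ge4$ and $d\ge2t$. With these features, (1.1) is a hierarchical composition model (Schmidt-Hieber, 2020; Kohler and Langer, 2021).

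### 2.2 Point–Line Configurations

**Definition 2.** Let $M_t(\delta)$ be the largest $M$ for which there are points $z_1,\dots,z_M\in[0,1]^t$ and lines $\Gamma_i\ni z_i$ with $\operatorname{dist}(z_i,\Gamma_j)\ge\delta$ for all $i\ne j$. Put
$$\pi_t=\limsup_{\delta\to0}\frac{\log M_t(\delta)}{\log(1/\delta)}.$$

Parallel lines and a volume bound give $t-1\le\pi_t\le t$, and clearly $\pi_1=0$. We use the following results.

- For every $\varepsilon>0$, $M_2(\delta)\lesssim\delta^{-3/2-\varepsilon}$ (Cohen et al., 2025, Theorem 1.1).
- This exponent is sharp, so $\pi_2=3/2$ (Pohoata, 2026, Theorem 1.1).
- $\pi_3<3$ (Maldague et al., 2025, Theorem 1.3).

Our bounds involve the two numbers
$$D_0=t+1-\frac{1-\theta}{t},\qquad D_1=t+1-(1-\theta)(t-\pi_t).$$
They coincide when $t\le2$.

## 3. Method

### 3.1 A Geometric View of the Fixed-Response Problem

Given $X_j$, the response $Y_j$ carries information about $g$ along the whole curve $v(X_j,\cdot)$. The target is the value of $g$ at the marked point $v(X,0)$ of a new curve. Kernel regression uses only the part of each curve near its own marked point. A better estimator also uses other curves that pass near the target at responses far from $0$.

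Suppose that there are $M$ equally likely curves, that each marked point has a ball of radius $h$ which the other curves avoid, and that each curve crosses its own ball in time $h$. Then a bump of height $h^\beta$ in one ball cannot be detected unless $nh^{2\beta+1}\gtrsim M$. The rate therefore depends on how many marked points can be isolated at once.

### 3.2 The Estimator

For convenience, take $2n$ observations. Fix an accuracy $a_0\in(0,1/8)$, and let $\mathcal V'\subset\mathcal V$ be a smallest net of radius $a_0^{1/(\beta\wedge1)}$.

*First stage.* For $v'\in\mathcal V'$, write $v_j=v'(X_j,\cdot)$. For $z\in\mathbb R^t$ and $\psi=(\psi_1,\dots,\psi_n)\in\mathbb H:=L_2(I)^n$, define
$$J_z(\psi)=\|\psi\|_{\mathbb H}+\sup_{u\in\mathcal H^\beta(\mathbb R^t,1)}\Big|u(z)-\sum_{j=1}^n\int_I\psi_j\cdot(u\circ v_j)\Big|+a_0\sum_{j=1}^n\int_I|\psi_j|.$$
The three terms control the noise, the bias, and the error in the features. Given $x$, take $z=v'(x,0)$, and let $\psi$ be the first element of a fixed dense sequence in $\mathbb H$ with $J_z(\psi)\le\inf J_z+a_0$. Let $\hat f_{v'}(x)$ be $\sum_{j\le n}\psi_j(Y_j)$, truncated to $[0,B]$. This is measurable because the supremum can be restricted to a countable dense set.

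*Second stage.* Let $K$ be a bounded kernel supported in $I$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $K_b(y)=K(y/b)/b$ with $b=a_0^{1/\beta}$. Among the candidates $\hat f_{v'}$, choose one minimizing
$$\sum_{j=n+1}^{2n}\{K_b(Y_j)-\hat f_{v'}(X_j)\}^2.$$
This is the criterion of He et al. (in press). We use it only to select the features.

## 4. Convergence Analysis

### 4.1 Oracle Inequalities

**Lemma 1.** *Let Assumption 1 hold, let $0<b\le1$, and let $\mathcal F$ be a finite class of functions bounded by $B$. A least squares fit $\hat f\in\mathcal F$ of $K_b(Y)$ on $X$ from $n$ observations satisfies*
$$\mathbb E\|\hat f-f_*(0\mid\cdot)\|_2^2\lesssim\min_{f\in\mathcal F}\|f-f_*(0\mid\cdot)\|_2^2+b^{2\beta}+\frac{1+\log|\mathcal F|}{nb}.$$

**Remark 1.** Theorem 1 of He et al. (in press) has $n$ in place of $nb$. The factor $b$ cannot be dropped, since $K_b(Y)$ has variance of order $1/b$. Section S5 shows that the fixed-response minimax risk over their Hölder class is at least of order $n^{-2\beta/(2\beta+d+1)}$. Hence the rate $n^{-2\beta/(2\beta+d)}\log^4n$ in their Corollary 2 does not hold uniformly over that class.

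To analyze the first stage, we attach to any finite family of curves $v_j:I\to\mathbb R^t$ the leave-one-out moduli
$$\omega_i=\sup\Big\{u(v_i(0)):\ u\in\mathcal H^\beta(\mathbb R^t,1),\ \ \sum_{j\ne i}\int_I\big(|u(v_j(y))|-a_0\big)_+^2\,dy\le1\Big\}. \tag{4.1}$$

**Lemma 2.** *Let Assumption 1 hold, and let $v'$ be within $a_0^{1/(\beta\wedge1)}$ of the true feature map. For the curves $v_j=v'(X_j,\cdot)$, $j\le n+1$,*
$$\mathbb E\|\hat f_{v'}-f_*(0\mid\cdot)\|_2^2\lesssim a_0^2+\mathbb E\,\omega_{n+1}^2 .$$

### 4.2 Stochastic Error

**Assumption 2.** The features are affine, or $\gamma\le2$. Moreover, either $\beta\le1$, or $\beta\le2$ and $t\le2$.

The next lemma is deterministic and is the main step of the upper bound. Its constant does not depend on the number of curves.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. For any finite family of curves of the form $v(x,\cdot)$ with $v\in\mathcal V$, and any $a\in[8a_0,1]$,*
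$$\#\{i:\omega_i>a\}\lesssim a^{-2-(D_1+\varepsilon)/\beta}.$$

For $\beta\le1$, a large $\omega_i$ means that the other curves spend little time near $v_i(0)$. For $\beta>1$ this is no longer true, because they may run along the zero set of $u$, very close to $v_i(0)$. In that situation we superimpose many translates of the configuration and apply the point–line bound at a finer scale.

**Theorem 1.** *Under Assumption 1, $D(\mathcal V)\le1+(t\vee\rho_*)$. If Assumption 2 also holds, then $D(\mathcal V)\le D:=D_1\vee(1+\rho_*)$. In that case the estimator of Section 3.2 with $a_0=n^{-\beta/(2\beta+D)}$ has maximal risk at most $n^{-2\beta/(2\beta+D)+o(1)}$.*

### 4.3 Lower Bounds

The lower bounds do not need Assumption 2. They hold even if $v$ and $P_X$ are revealed to the statistician, and they use only densities with values in $[1/2,3/2]$.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal V\supset\mathcal V_0$. Then*
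$$\mathcal R_n\ge n^{-2\beta/(2\beta+D_0)-o(1)}.$$
*In the affine case we also have $D(\mathcal V)\ge1+\pi_t$.*

### 4.4 Overall Error Bounds

Combining Theorems 1 and 2 gives the main result.

**Theorem 3.** *Let Assumption 1 hold and let $\mathcal V\supset\mathcal V_0$.*

1. *If $t\le2$, Assumption 2 holds and $\rho_*\le D_0-1$, then*
$$\mathcal R_n=n^{-2\beta/(2\beta+D_0)+o(1)},\qquad D_0=\begin{cases}1+\theta,&t=1,\\ (5+\theta)/2,&t=2.\end{cases}$$
2. *If the features are affine, $\beta\le1$ and $\rho_*\le\pi_t$, then $D(\mathcal V)=1+\pi_t$, for every $t$.*
3. *If $\rho_*\le t$, then $D_0\le D(\mathcal V)\le t+1$.*

**Corollary 1.** *(Hierarchical composition models) Let $\mathcal V=\mathcal V_{s,k}$ with $k\ge4$ and $d\ge2t$.*

1. *If $t=2$, $\beta\vee1\le\gamma\le2$ and $2s(\beta\vee1)\le3\gamma+1$, then $D(\mathcal V)=5/2+1/(2\gamma)$.*
2. *If $\gamma=\beta\ge1$ and $s\le t$, then*
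$$t+1-\frac{1-1/\beta}{t}\le D(\mathcal V)\le t+1.$$

**Remark 2.** Take $t=2$, $s=1$ and $\beta=\gamma=2$. The integrated rate is $n^{-2/3}$ up to logarithms, and kernel regression guarantees $n^{-4/7}$ at a fixed response. The minimax rate at a fixed response is $n^{-16/27+o(1)}$.

**Remark 3.** For three affine features with $\beta\le1$ and $\rho\le2$, Theorem 3 and the bound $\pi_3<3$ give $11/3\le D(\mathcal V)<4$. The effective dimension is again not an integer. By part 2 of the theorem, an estimator with a better exponent for the single known map $v(x,y)=p+yq$ yields a better upper bound in the minimal distance problem, and conversely.

## 5. Tackling the Uniform Design Case

The proof of Theorem 2 uses discrete covariates. Smooth features can generate the same configurations from uniform ones.

**Theorem 4.** *Let $t\ge2$, $\gamma\ge\beta\vee1$ and $\varepsilon>0$. There are $d$ and $k$ such that, for $\mathcal V=\mathcal V_{1,k}$ and $X$ known to be uniform on $[0,1]^d$, the minimax risk is at least of order $n^{-2\beta/(2\beta+D_0)-\varepsilon}$.*

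Thus, for $t=2$ and $\gamma\le2$, the value $5/2+1/(2\gamma)$ is the best effective dimension that is valid for all $d$ and $k$, even under the uniform design.

## 6. Related Work

### 6.1 Conditional Density Estimation

Regression on kernel-transformed responses goes back to Fan et al. (1996). Reisach et al. (2025) study a version that is trained jointly over the response. Bilodeau et al. (2023) characterize minimax rates for an integrated loss through entropy, and Bertin et al. (2016) treat a fixed covariate value over Hölder classes.

The closest statistical result is that of Dai et al. (2025). For hierarchical conditional densities bounded away from zero, their network estimator attains the regression rate in integrated loss, up to logarithms. Corollary 1 shows that no such guarantee is possible at a prescribed response. We know of no published minimax rate for model (1.1) at a fixed response.

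### 6.2 Moduli of Continuity and Covariate Shift

Our first stage and Lemma 2 are an instance of the duality between linear estimators and moduli of continuity (Donoho, 1994). Estimating $g$ at marked points from data along curves is a form of covariate shift. Kpotufe and Martinet (2021) and Pathak et al. (2022) express rates under covariate shift through the source mass near target points. Here the relation between source and target is not assumed, and Lemma 3 derives it from the smoothness of the curves. The isolated families in its proof resemble the star sets of Hanneke and Yang (2015).

### 6.3 The Minimal Distance Problem

We use the planar bound of Cohen et al. (2025) as a black box. The construction in Section S6 rests on two earlier ideas. Hunter et al. (2026) separate points from lines by using tangents to level sets of a polynomial, also in higher dimensions. Pohoata (2026) reaches the sharp planar exponent by taking traces in a totally real number field of large degree.

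Straight lines alone do not give the dependence on $\gamma$. For this we use a denser set of points, which each line avoids only near its own marked point. The curve then bends into a parallel corridor that contains no points at all.

## 7. Conclusion and Discussion

When the response enters the features, one section of a conditional density is in general polynomially harder to estimate than the average section. The loss is determined by how well marked points can be isolated from other curves. For two features we have found the exact exponent, which is strictly better than the kernel regression guarantee whenever $\theta<1$.

Some cases are not settled. For smoothness above two, for $t\ge3$ with $\gamma>1$, and for features too complex for part 1 of Theorem 3, we have in general only bounds. The affine case with $t\ge3$ and $\beta\le1$ is reduced to $\pi_t$, which we do not evaluate. Our estimator requires the smoothness to be known and is not designed to be computationally efficient.

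## Supplementary Material

### S1. Proof of Lemma 1

Let $Z=K_b(Y)$ and $f_0(x)=\mathbb E(Z\mid X=x)$. Taylor's formula gives $|f_0-f_*(0\mid\cdot)|\lesssim b^\beta$. Also $|Z|\lesssim1/b$ and $\mathbb E(Z^2\mid X)\lesssim1/b$. The excess loss
$$\chi_f=(Z-f)^2-(Z-f_0)^2=(f-f_0)(f+f_0-2Z)$$
therefore satisfies $\mathbb E\chi_f=\|f-f_0\|_2^2$, $|\chi_f|\lesssim1/b$ and $\mathbb E\chi_f^2\lesssim b^{-1}\mathbb E\chi_f$.

Write $\mathbb E_n$ for the empirical mean. By Bernstein's inequality and a union bound, for $u>0$ and with probability at least $1-2e^{-u}$,
$$|\mathbb E_n\chi_f-\mathbb E\chi_f|\le\tfrac12\mathbb E\chi_f+C\frac{u+\log|\mathcal F|}{nb}\quad\text{for all }f\in\mathcal F.$$
On this event,
$$\|\hat f-f_0\|_2^2\le3\min_{f\in\mathcal F}\|f-f_0\|_2^2+4C\frac{u+\log|\mathcal F|}{nb}.$$
Integrating over $u$ proves the lemma. ∎

### S2. Proof of Lemma 2

Condition on $X_1,\dots,X_{n+1}$ and put $z=v_{n+1}(0)$. The set
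$$\mathcal K=\{(u(z),F):u\in\mathcal H^\beta(\mathbb R^t,1),\ F\in\mathbb H,\ \|F_j-u\circ v_j\|_\infty\le a_0\text{ for }j\le n\}$$
is convex and symmetric. By definition,
$$\omega:=\omega_{n+1}=\sup\{w:(w,F)\in\mathcal K,\ \|F\|_{\mathbb H}\le1\},\qquad J_z(\psi)=\|\psi\|_{\mathbb H}+\sup_{(w,F)\in\mathcal K}|w-\langle\psi,F\rangle|.$$

The function $\Xi(F)=\sup\{w:(w,F')\in\mathcal K,\ \|F'-F\|_{\mathbb H}\le1\}$ is concave and takes values in $[0,1]$ on the unit ball. It therefore has a supergradient $\psi$ at $0$, so that $\Xi(F)\le\omega+\langle\psi,F\rangle$ for all $F$. Since $\Xi\ge0$ on the unit ball, $\|\psi\|_{\mathbb H}\le\omega$. For $(w,F)\in\mathcal K$ we have $w\le\Xi(F)$, so symmetry gives $|w-\langle\psi,F\rangle|\le\omega$. Hence $\inf J_z\le2\omega$.

Let $F^*=(f_*(\cdot\mid X_j))_{j\le n}$. There is a constant $C_0\ge B$ with $|g\circ v-g\circ v'|\le C_0a_0$, and so $(g(z),F^*)/C_0\in\mathcal K$. For the selected $\psi$, the sum $\sum_j\psi_j(Y_j)$ has conditional mean $\langle\psi,F^*\rangle$, which is within $C_0(2\omega+a_0)$ of $g(z)$. Its conditional variance is at most $B\|\psi\|_{\mathbb H}^2\le B(2\omega+a_0)^2$. Finally, $|g(z)-f_*(0\mid X_{n+1})|\le C_0a_0$, and truncation does not increase the error. ∎

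### S3. Proof of Lemma 3

We first record a consequence of Definition 2. Suppose that $M$ segments have lengths at least $\ell/2$ and midpoints in a fixed bounded set. Suppose that each midpoint is at distance at least $\eta$ from every other segment, where $\eta\le\ell\lesssim1$. Then
$$M\lesssim\ell^{-t}(\ell/\eta)^{\pi_t+\varepsilon}. \tag{S.1}$$
To see this, divide the set into $O(\ell^{-t})$ cubes of diameter $\ell/4$. For two midpoints in one cube, the foot of the perpendicular from one to the line of the other lies on the latter's segment. Rescale each cube and apply Definition 2.

**Step 1: classes of indices.** Put $h=a^{1/\beta}$, $p_j=v_j(0)$ and $L_j(y)=p_j+yq_j$. Here $q_j$ is the derivative of $v_j$ at $0$, except that $q_j=0$ if $\gamma=1$. For each $i$ with $\omega_i>a$, choose $u_i$ admissible in (4.1) and scale it down so that $u_i(p_i)=a$.

If $\beta>1$, then $t\le2$, and for all $z,z'$,
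$$|\nabla u_i(z')-\nabla u_i(z)|\le2|z'-z|^{\beta-1},\qquad |u_i(z')-u_i(z)-\nabla u_i(z)\cdot(z'-z)|\le2|z'-z|^\beta. \tag{S.2}$$

Call $i$ *flat* if $\beta\le1$ or $|\nabla u_i(p_i)|\le h^{\beta-1}$. In that case put $G=h^{\beta-1}$ and $r=\delta=h$. Otherwise call $i$ *steep*. Then choose $G=2^kh^{\beta-1}$, with $k\ge0$ an integer, such that $G<|\nabla u_i(p_i)|\le2G$, and put $r=G^{1/(\beta-1)}$ and $\delta=a/G$. Since $\beta\le2$, in both cases
$$h^2\lesssim\delta\le h\le r\lesssim1,\qquad r\delta\ge h^2. \tag{S.3}$$

When $\beta>1$, (S.2) gives $|\nabla u_i|\le8G$ on $\mathbb B(p_i,3r)$. Thus, with $c_0=\min(1/64,8^{-1/\beta})$, in all cases
$$|u_i(z')-u_i(z)|\le a/8\quad\text{if }|z-p_i|\le2r\text{ and }|z'-z|\le c_0\delta. \tag{S.4}$$

Let $\tau=c\,\delta^\theta$, with $c\le1/2$ so small that $|v_j(y)-L_j(y)|\le c_0\delta$ for all $j$ and $|y|\le\tau$. This is possible because the curves are affine or $\gamma\le2$. Put $S_j=L_j([-\tau/2,\tau/2])$.

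Let $\ell$ be the smallest of $h,2h,4h,\dots$ that is at least $\tau|q_i|$. Call $i$ *short* if $\ell=h$ and *long* otherwise. For long $i$, the length of $S_i$ lies in $(\ell/2,\ell]$, and $\ell\lesssim\tau$.

For steep $i$, choose a unit vector $e$ with $e\cdot\nabla u_i(p_i)\ge G/2$. When $t=2$, take it among the eight directions at multiples of $45^\circ$, and require an angle of at least $22.5^\circ$ with the line $\mathbb Rq_i$ if $q_i\ne0$. One of the two directions adjacent to the gradient has these properties. With $c_1=8^{-1/(\beta-1)}$, (S.2) gives
$$e\cdot\nabla u_i\ge G/4\quad\text{on }\mathbb B(p_i,c_1r). \tag{S.5}$$

Group the indices by type, $G$, $\ell$ and $e$. There are $O(\log^2(2/h))$ classes. Since $\varepsilon$ is arbitrary, it suffices to prove $a^2|\mathcal C|\lesssim h^{-D_1-2\varepsilon}$ for each class $\mathcal C$.

**Step 2: thinning.** For distinct $i,j\in\mathcal C$, write $j\to i$ if $|u_i|\ge a/2$ at some point $L_j(y)$ of $S_j\cap\mathbb B(p_i,r)$, with $|y|\le\tau/2$. Let $c_2=16^{-1/\beta}$. If $|y'-y|\le c_2\tau h/\ell$, then $|y'|\le\tau$ and $|L_j(y')-L_j(y)|\le c_2h$.

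For all such $y'$ on at least one side of $y$, we have $|u_i(L_j(y'))|\ge3a/8$. This follows from Hölder continuity if $\beta\le1$. If $\beta>1$, use (S.2) on the side where the linear term has the favorable sign. By (S.4), $|u_i(v_j(y'))|\ge a/4$ for these $y'$.

Since $a_0\le a/8$, the index $j$ contributes at least $(a/8)^2c_2\tau h/\ell$ to the sum in (4.1). Each $i$ therefore has in-degree $O(\ell/(a^2\tau h))$. By Turán's theorem, there is $J\subset\mathcal C$ such that
$$a^2|\mathcal C|\lesssim\frac{\ell}{\tau h}|J|, \tag{S.6}$$
$$|u_i|<a/2\ \text{ on }S_j\cap\mathbb B(p_i,r)\quad\text{for all distinct }i,j\in J. \tag{S.7}$$

**Step 3: flat classes.** By (S.4) and (S.7), $\operatorname{dist}(p_i,S_j)\ge c_0h$ for distinct $i,j\in J$. Hence $|J|\lesssim\ell^{-t}(\ell/h)^{\pi_t+\varepsilon}$, by (S.1) for a long class and by a volume bound for a short one. Here $\ell\lesssim\tau\asymp h^\theta$ and $1+\pi_t-t\ge0$. Therefore
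$$a^2|\mathcal C|\lesssim\tau^{-1}h^{-t}(\ell/h)^{1+\pi_t-t+\varepsilon}\lesssim h^{-D_1-\varepsilon}.$$

**Step 4: steep short classes.** Consider a box with side $c_1r/2$ in direction $e$ and, if $t=2$, side $c_1h/2$ in the orthogonal direction. Suppose it contains $p_i$ and $p_j$ for distinct $i,j\in J$. Then $|u_i(p_j)-u_i(p_i)|\le3a/2$ by (S.7). Using (S.5) and $|\nabla u_i|\le8G$, we get
$$\tfrac G4|e\cdot(p_j-p_i)|\le\tfrac32a+4c_1Gh.$$
Since $a/G\le h$, the points $p_i$, $i\in J$, in the box are covered by $O(1)$ balls of diameter $c_2h$.

Consider the points in one such ball, and let $P_i$ be the affine Taylor polynomial of $u_i$ at $p_i$. By (S.2) and (S.7), $P_i(p_i)=a$ and $|P_i(p_j)|\le5a/8$ for $j\ne i$. The vectors $(P_i(p_j)/a)_j$ lie in the sup-norm unit ball of a space of dimension at most $t+1$, and they are $3/8$-separated. So there are $O(1)$ of them.

Counting boxes gives $|J|\lesssim r^{-1}h^{1-t}$. By (S.6) and (S.3),
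$$a^2|\mathcal C|\lesssim\frac{h^{1-t}}{\tau r}\lesssim\delta^{1-\theta}h^{-t-1}\le h^{-t-\theta}\le h^{-D_1}. \tag{S.8}$$

**Step 5: steep long classes with $t=2$.** Let $\Lambda=8\delta\mathbb Z\cap[0,c_1r]$, so that $|\Lambda|\gtrsim r/\delta$. We claim that the segments $S_i+\nu e$, for $(i,\nu)\in J\times\Lambda$, satisfy the hypothesis of (S.1) with $\eta=c_0\delta$.

Let $(i,\nu)\ne(j,\nu')$ and put $z=p_i+(\nu-\nu')e$. We need $\operatorname{dist}(z,S_j)\ge c_0\delta$. If $j=i$, the distance is at least $8\delta\sin22.5^\circ$, by the choice of $e$.

Now let $j\ne i$. If $\nu=\nu'$, then $u_i(z)=a$. Otherwise (S.5) gives $|u_i(z)-a|\ge2a$. In both cases $|u_i(z)|\ge a$. By (S.4), $|u_i|\ge7a/8$ on $\mathbb B(z,c_0\delta)\subset\mathbb B(p_i,r)$. This ball misses $S_j$ by (S.7), which proves the claim.

Since $\pi_2=3/2$, (S.1) gives $|J|\,r/\delta\lesssim\ell^{-1/2}\delta^{-3/2-\varepsilon}$. Using (S.6), the bound $\ell\lesssim\tau\asymp\delta^\theta$, and (S.3), we obtain
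$$a^2|\mathcal C|\lesssim\frac{\delta^{-1/2-\varepsilon}}{\tau^{1/2}hr}\lesssim h^{-3}\delta^{(1-\theta)/2-\varepsilon}\lesssim h^{-3+(1-\theta)/2-2\varepsilon}=h^{-D_1-2\varepsilon}.$$

**Step 6: steep long classes with $t=1$.** By symmetry take $e=1$, so that $u_i\ge a$ on $[p_i,p_i+c_1r]$. Let $\kappa\le\kappa'$ be the two numbers $\ell/8$ and $c_1r/2$ in increasing order. If $i,j\in\mathcal C$ are distinct and $p_j\in[p_i,p_i+\kappa']$, then $S_j\cap[p_i,p_i+c_1r]$ has length at least $\kappa$. By (S.4), $j$ contributes at least $(3a/4)^2\tau\kappa/\ell$ to the sum in (4.1).

Apply this to the leftmost point in an interval of length $\kappa'$. The interval then contains $p_j$ for $O(\ell/(a^2\tau\kappa))$ indices $j\in\mathcal C$. Hence $a^2|\mathcal C|\lesssim\ell/(\tau\kappa\kappa')\asymp1/(\tau r)$, and we conclude as in (S.8). ∎

### S4. Proof of Theorem 1

We have $\log|\mathcal V'|\lesssim a_0^{-\rho_*/\beta}\log(1/a_0)$. For the first assertion, apply Lemma 1 with $b=a_0^{1/\beta}$ to the functions $g'(v'(\cdot,0))$. Here $v'\in\mathcal V'$, and $g'$ runs over an $a_0$-net of the Hölder ball on a cube containing the range of the features. The risk is of order at most
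$$a_0^2+n^{-1}a_0^{-(1+(t\vee\rho_*))/\beta}\log(1/a_0).$$
Balancing the two terms proves the assertion.

For the second assertion, let $v'\in\mathcal V'$ be nearest to the true map. By exchangeability and Lemma 3, for $8a_0\le a\le1$,
$$\mathbb P(\omega_{n+1}>a)=\frac{\mathbb E\,\#\{i\le n+1:\omega_i>a\}}{n+1}\lesssim n^{-1}a^{-2-(D_1+\varepsilon)/\beta}.$$
Since $0\le\omega_{n+1}\le1$, integration gives $\mathbb E\omega_{n+1}^2\lesssim a_0^2+n^{-1}a_0^{-(D_1+\varepsilon)/\beta}$. Now use Lemma 2, and apply Lemma 1 conditionally on the first half of the sample. The final risk is of order at most $a_0^2+n^{-1}a_0^{-(D+\varepsilon)/\beta}$, for every $\varepsilon>0$. Substituting the value of $a_0$ completes the proof. ∎

### S5. A Testing Bound and the Elementary Cases

**Lemma S1.** *Let $U_1,\dots,U_M$ be disjoint sets with $P_X(U_i)\le p_0$. Let $\phi_i(x,y)$ vanish for $x\notin U_i$ and satisfy*
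$$|\phi_i|\le1,\qquad\int_I\phi_i\,dy=0,\qquad\int_I\phi_i^2\,dy\le b,\qquad\|\phi_i(\cdot,0)\|_2^2\gtrsim p_0.$$
*If $0<a\le1/2$ and $na^2bp_0\le1$, then the fixed-response minimax risk over the densities $1+a\sum_i\sigma_i\phi_i$, $\sigma\in\{0,1\}^M$, is at least of order $a^2Mp_0$.*

*Proof.* This is Assouad's argument (Tsybakov, 2009, Chapter 2). Consider two vectors that differ only in coordinate $i$. The Kullback–Leibler divergence of the sample law with $\sigma_i=1$ from that with $\sigma_i=0$ is at most $n$ times the one-observation $\chi^2$ divergence, hence at most $na^2bp_0\le1$. Their total variation distance is then at most $2^{-1/2}$. So the loss on $U_i$, averaged over these two laws, is at least of order $a^2p_0$. Average over $\sigma$ and sum over $i$. ∎

We also use a standard fact. If $\eta\le1$ and the derivatives of $\Psi$ of each order $j\le\lceil\beta\rceil$ are $O(\eta^{-j})$, then $1+c\eta^\beta\Psi\in\mathcal H^\beta(\mathbb R^t,2)$ for a small constant $c$. Fix an even $\varphi\in C_c^\infty(-1,1)$ with $|\varphi|\le1$, $\varphi=1$ near $0$, and $\int\varphi=0$.

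*Proof of the claim in Remark 1.* Let $X$ be uniform on $[0,1]^d$. Partition the cube into cubes $U_i$ of side $2h$ and center $z_i$. Take $\phi_i=\varphi(y/h)\prod_l\varphi((x_l-z_{il})/h)$ and $a=ch^\beta$. Lemma S1 applies with $b=2h$, $p_0=(2h)^d$ and $h\asymp n^{-1/(2\beta+d+1)}$. ∎

*Proof of the affine assertion of Theorem 2.* Let $h\le1/2$, and take $M=M_t(2h)$ pairs $(z_i,\Gamma_i)$ as in Definition 2. Let $q_i$ be a unit vector along $\Gamma_i$, and let $X$ be uniform on the $M$ points $(z_i,q_i)$, padded with zeros. Use $v=p+yq$ and
$$g(z)=1+ch^\beta\sum_i\sigma_i\varphi(|z-z_i|/h).$$
Each line meets only its own bump, so the density at the $i$th design point is $1+ch^\beta\sigma_i\varphi(y/h)$. By Lemma S1, $\mathcal R_n\gtrsim h^{2\beta}$ whenever $nh^{2\beta+1}\le M_t(2h)$. Letting $h\to0$ along a sequence that attains $\pi_t$ gives $D(\mathcal V)\ge1+\pi_t$. ∎

*Proof of the first assertion of Theorem 2 for $t=1$.* The affine case follows from the last argument, since $M_1=1$. In the smooth case, choose $\varphi_1\in C_c^\infty(-1,1)$ with $|\varphi_1|\le1$, $\varphi_1(0)>0$ and $\int_{\mathbb R}\varphi_1(W(y))\,dy=0$. This is done by giving $\varphi_1$ a negative part in $(0,1)$.

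Put $\ell=h^\theta$ and $\lambda=ch$, with $c$ small. Let $X$ be uniform on the points $(p,q)=(3\lambda i,0)$ with $3\lambda i\in[0,1]$, and take
$$g(z)=1+c'h^\beta\sum_i\sigma_i\varphi_1(z/\lambda-3i).$$
The density at the $i$th design point is $1+c'h^\beta\sigma_i\varphi_1(W(y/\ell))$. Lemma S1 applies with $p_0\asymp h$, $b\asymp h^\theta$ and $h\asymp n^{-1/(2\beta+1+\theta)}$. ∎

### S6. Proof of Theorem 2 for $t\ge2$

**Step 1: arithmetic.** Fix a totally real number field of degree $m\ge2$, viewed as a subfield of $\mathbb R$. The real cyclotomic fields give arbitrarily large $m$. In Sections S6 and S7, constants may depend on this field.

Let $\mathcal O$ be its ring of integers, with a fixed $\mathbb Z$-basis. Let $\mathcal O(R)$ be the set of the $R^m$ elements with coordinates in $\{0,\dots,R-1\}$. Write $\|w\|=\operatorname{Tr}(w^2)^{1/2}$ for the Euclidean norm of the vector of conjugates. Then $|w|\le\|w\|$, $\|ww'\|\le\|w\|\|w'\|$, and $\|w\|\lesssim R$ on $\mathcal O(R)$. The product of the conjugates of a nonzero $w\in\mathcal O$ is a nonzero integer, so
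$$|w|\ge\|w\|^{1-m}\qquad(0\ne w\in\mathcal O). \tag{S.9}$$

For a large real number $N_0$, put
$$A=\lceil N_0^\theta\rceil,\qquad H=\lceil N_0^{(1-\theta)/t}\rceil,\qquad N=AH^t\asymp N_0.$$
Let $\Omega=\mathcal O(AH^{t-1})\times\mathcal O(N)^{t-1}\subset\mathbb R^t$. Then $|\Omega|=(N^t/H)^m\asymp N^{m(D_0-1)}$.

For $\xi\in\Omega$, expanding each integer coordinate of $\xi_1$ in digits gives a unique representation
$$\xi_1=\eta+A\sum_{j=2}^tH^{j-2}\zeta_j,\qquad\eta\in\mathcal O(A),\quad\zeta_j\in\mathcal O(H).$$
Assign to $\xi$ the direction $\zeta=(1,\zeta_2,\dots,\zeta_t)$. The function
$$\Phi(\xi)=\operatorname{Tr}\Big(2A\sum_{j=2}^tH^{j-2}\xi_j-\xi_1^2\Big)$$
takes integer values of size $O(N^2)$ on $\Omega$. So some level set $\Omega_*=\{\xi\in\Omega:\Phi(\xi)=\Phi_*\}$ has $|\Omega_*|\gtrsim|\Omega|/N^2$.

For $\xi,\xi'\in\Omega$, put $w=\xi_1'-\xi_1$ and $\Delta_j=\xi_j'-\xi_j-w\zeta_j$ for $j\ge2$, where $\zeta$ is the direction of $\xi$. There are $\lambda\asymp N^{1-m}$ and $\ell\asymp A^{1-m}$, with $\ell\le1/2$, such that:

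- **(P1)** Each $\Delta_j$ is zero or satisfies $|\Delta_j|\ge2\lambda$.
- **(P2)** If $\xi\ne\xi'$ are in $\Omega_*$ and all $\Delta_j$ vanish, then $A>1$ and $|w|\ge2\ell$.

Property (P1) follows from (S.9), because $\|\Delta_j\|\lesssim N$. In the situation of (P2) we have $\xi'=\xi+w\zeta$ with $w\ne0$, and
$$0=\Phi(\xi')-\Phi(\xi)=\operatorname{Tr}\{2w(\xi_1-\eta)-2w\xi_1-w^2\}=-\|w\|^2-2\operatorname{Tr}(w\eta).$$
By the Cauchy–Schwarz inequality, $\|w\|\le2\|\eta\|\lesssim A$. In particular $\eta\ne0$, so $A>1$. The bound on $|w|$ follows from (S.9).

**Step 2: bumps and corridors.** Let $h=N^{-m-1}$, so that $h\le\ell/2$ for large $N$. For $\xi\in\Omega_*$, define
$$\Psi_\xi(z)=\varphi\Big(\frac{z_1-\xi_1}h\Big)\prod_{j=2}^t\varphi\Big(\frac{z_j-\xi_j-(z_1-\xi_1)\zeta_j}h\Big).$$
Its support lies within $O(Hh)=O(N^{-m})$ of $\xi$. By (S.9), distinct points of $\Omega$ are at distance at least of order $N^{1-m}$. So the supports are disjoint for large $N$.

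Let $\xi\in\Omega$, $\xi'\in\Omega_*$, $u\in\mathbb R$ and $0\le\mu\le\lambda$. We claim that
$$\Psi_{\xi'}(\xi+u\zeta+\mu e_t)\ne0\quad\Longrightarrow\quad|u-w|<h,\quad\text{all }\Delta_j=0,\quad\mu<\lambda. \tag{S.10}$$
The first coordinate gives $|u-w|<h$. The other coordinates then give $|\Delta_j-\mu\mathbf 1_{j=t}|=O(Hh)$, which is less than $\lambda$ for large $N$. By (P1) every $\Delta_j$ vanishes, and hence $\mu<\lambda$. In particular, the shifted line $\xi+\mathbb R\zeta+\lambda e_t$ meets no bump.

Now let $\xi\in\Omega_*$. Let $\mu(y)\in[0,\lambda]$ equal $\lambda$ for $|y|\ge\ell$; this last condition is not needed if $A=1$. By (S.10) and (P2), the curve $\xi+y\zeta+\mu(y)e_t$ can meet only its own bump. Therefore, for $\xi'\in\Omega_*$,
$$\Psi_{\xi'}(\xi+y\zeta+\mu(y)e_t)=\mathbf 1_{\xi'=\xi}\ \varphi(y/h)\,\varphi(\mu(y)/h). \tag{S.11}$$

**Step 3: the experiment.** Put $k_0=2$, and let $X$ be uniform on the points $(p,q)=N^{-k_0}(\xi,\zeta)$, $\xi\in\Omega_*$. Take $\mu(y)=\lambda W(y/\ell)$ in the smooth case. Take $\mu=0$ in the affine case, where $A=1$. The map $v=p+yq+N^{-k_0}\mu(y)e_t$ belongs to $\mathcal V_0$ for large $N$, since $\lambda\ell^{-\gamma}\asymp1$ in the smooth case. The links
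$$g_\sigma(z)=1+a\sum_{\xi\in\Omega_*}\sigma_\xi\Psi_\xi(N^{k_0}z),\qquad a=cN^{-(m+2+k_0)\beta}, \tag{S.12}$$
belong to $\mathcal H^\beta(\mathbb R^t,2)$, because $H/h\le N^{m+2}$. By (S.11), the conditional density at the design point $\xi$ is $1+a\sigma_\xi\varphi(y/h)$.

We apply Lemma S1 with $M=|\Omega_*|$, $b=2h$ and $p_0=1/M$. With Section S7 in mind, we use only the weaker bounds
$$p_0\lesssim N^2/|\Omega|,\qquad Mp_0\gtrsim N^{-2}. \tag{S.13}$$
They give $a^2bp_0\lesssim N^{1-m(2\beta+D_0)}$. Thus $na^2bp_0\le1$ for a suitable $N\asymp n^{1/\{m(2\beta+D_0)-1\}}$. The minimax risk is then at least of order $a^2N^{-2}\asymp n^{-\alpha_m}$, where
$$\alpha_m=\frac{2\beta(m+2+k_0)+2}{m(2\beta+D_0)-1}. \tag{S.14}$$
Since $\alpha_m\to2\beta/(2\beta+D_0)$ as $m\to\infty$, the theorem follows. ∎

### S7. Proof of Theorem 4

We keep the construction of Section S6. Take $d=(2t-1)m$, with one covariate for each integer coordinate of $\eta,\zeta_2,\dots,\zeta_t,\xi_2,\dots,\xi_t$. Let $R_l\in\{A,H,N\}$ be the number of values of the $l$th coordinate, so that $\prod_lR_l=|\Omega|$.

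**Step 1: the features.** Fix a smooth $S$ with $S(u+1)=S(u)+1$ and $S=0$ on $[1/4,3/4]$. Fix a smooth $1$-periodic $T\ge0$ with $T=0$ on $[3/8,5/8]$ and $T=2$ on $[0,1]\setminus(1/4,3/4)$.

The quantities $\xi$, $\zeta$ and $\Phi$ are polynomials in the integer coordinates. Substituting $S(R_lx_l)$ for the $l$th coordinate defines $\xi(x)$, $\zeta(x)$ and $\Phi(x)$ on $[0,1]^d$. Put
$$Q(x)=\sum_lT(R_lx_l)+\{\Phi(x)-\Phi_*\}^2.$$
If $Q(x)<2$, then each $S(R_lx_l)$ equals $\lfloor R_lx_l\rfloor$, so $\xi(x)\in\Omega$ and $\zeta(x)$ is its direction. If $Q(x)<1$, then also $\xi(x)\in\Omega_*$. Define
$$\mu(x,y)=\lambda W(Q(x))+\lambda W(y/\ell)\{1-W(Q(x))\},$$
$$V(x,y)=\xi(x)+\{y+N^2W(Q(x)/2)\}\,\zeta(x)+\mu(x,y)e_t.$$

There are three cases.

- If $Q(x)\ge2$, the first coordinate of $V$ is $N^2+O(N)$, so the curve meets no bump.
- If $1\le Q(x)<2$, then $\mu=\lambda$, and the curve meets no bump by (S.10).
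- If $Q(x)<1$, then $W(Q(x)/2)=0$ and (S.11) applies.

Hence, with $U_\xi=\{x:Q(x)<1,\ \xi(x)=\xi\}$,
$$\phi_\xi(x,y):=\Psi_\xi(V(x,y))=\mathbf 1_{U_\xi}(x)\,\varphi(y/h)\,\varphi\{\lambda W(Q(x))/h\}.$$
This function integrates to zero in $y$. The set $U_\xi$ has volume at most $1/|\Omega|$. It contains a set of volume $4^{-d}/|\Omega|$ on which $Q=0$, and there $\phi_\xi(x,0)=1$. So the functions $\phi_\xi$ meet the conditions of Lemma S1 with $b=2h$ and $p_0=1/|\Omega|$, and (S.13) holds.

**Step 2: membership in $\mathcal V_{1,k}$.** Put $\kappa_1=N^{-\gamma-1}$, $\kappa_2=\kappa_1^4N^{-5}$ and $\kappa_3=\kappa_2^\gamma/N$. For large $N$, the functions $\kappa_1S(R_l\,\cdot)$ and $\kappa_1T(R_l\,\cdot)$ agree on $[0,1]$ with members of $\mathcal H^\gamma(\mathbb R,1)$.

The function $Q$ is a polynomial of degree at most four in the $S(R_lx_l)$ and $T(R_lx_l)$, with coefficients $O(N^4)$. So $\kappa_2Q$ is a polynomial in their $\kappa_1$-multiples with coefficients in $[-1,1]$.

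The functions $\kappa_3W(\cdot/\kappa_2)$, $\kappa_3W(\cdot/(2\kappa_2))$ and $N^{-1}\lambda W(\cdot/\ell)$ also lie in $\mathcal H^\gamma(\mathbb R,1)$. Apply the first two to $\kappa_2Q$ and the third to $y$. Each coordinate of $\kappa_1\kappa_3N^{-3}V$ is then a quadratic polynomial, with coefficients in $[-1,1]$, in $y$ and the quantities already computed.

Constants in $[-1,1]$ belong to $\mathcal H^\gamma(\mathbb R,1)$, so all these polynomials are computed by a number $k$ of operations that depends only on $m$ and $t$. Write $\kappa_1\kappa_3N^{-3}=N^{-k_0}$. Then $v=N^{-k_0}V$ agrees on $[0,1]^d\times I$ with a member of $\mathcal V_{1,k}$, and $k_0$ depends only on $\gamma$.

With the links (S.12), we obtain the lower bound $n^{-\alpha_m}$ of (S.14) for this $k_0$. Taking $m$ large proves the theorem. ∎

## References

Bertin, K., C. Lacour, and V. Rivoirard (2016). Adaptive pointwise estimation of conditional density function. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 52*, 939–980.

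Bilodeau, B., D. J. Foster, and D. M. Roy (2023). Minimax rates for conditional density estimation via empirical entropy. *The Annals of Statistics 51*, 762–790.

Cohen, A., C. Pohoata, and D. Zakharov (2025). Lower bounds for incidences. *Inventiones Mathematicae 240*. arXiv:2409.07658.

Colangelo, K. and Y.-Y. Lee (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.

Cranmer, K., J. Brehmer, and G. Louppe (2020). The frontier of simulation-based inference. *Proceedings of the National Academy of Sciences 117*, 30055–30062.

Dai, D., J. Fan, Y. Gu, and D. Mukherjee (2025). CINDES: Classification induced neural density estimator and simulator. arXiv:2510.00367.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics 22*, 238–270.

Fan, J., Q. Yao, and H. Tong (1996). Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. *Biometrika 83*, 189–206.

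Hanneke, S. and L. Yang (2015). Minimax analysis of active learning. *Journal of Machine Learning Research 16*, 3487–3602.

He, C., Y. Gao, L. Zhu, and J. Huang (in press). Conditional density estimation with deep neural networks. *Statistica Sinica*. doi:10.5705/ss.202025.0144.

Hunter, Z., C. Pohoata, J. Verstraëte, and S. Zhang (2026). Large point-line matchings and small Nikodym sets. arXiv:2601.19879.

Kohler, M. and S. Langer (2021). On the rate of convergence of fully connected deep neural network regression estimates. *The Annals of Statistics 49*, 2231–2249.

Kpotufe, S. and G. Martinet (2021). Marginal singularity and the benefits of labels in covariate-shift. *The Annals of Statistics 49*, 3299–3323.

Maldague, D., H. Wang, and D. Zakharov (2025). Heilbronn's triangle problem in three dimensions. arXiv:2510.26644.

Pathak, R., C. Ma, and M. J. Wainwright (2022). A new similarity measure for covariate shift with applications to nonparametric regression. In *Proceedings of the 39th International Conference on Machine Learning*.

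Pohoata, C. (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.

Reisach, A. G., O. Collier, A. Luedtke, and A. Chambaz (2025). Transforming conditional density estimation into a single nonparametric regression task. arXiv:2511.18530.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics 48*, 1875–1897.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
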